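# The Limits of Acceleration for Streaming Data Under Temporal Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum speeds up the minimization of a fixed strongly convex objective by the square root of its condition number $\kappa$. With streaming data, however, the objective is a weighted average of past losses, and it changes while momentum is being built. We ask how long the memory of the weights must be for acceleration to remain possible. Consider uniform or discounted weights with effective memory $N$, and $E\le\sqrt\kappa$ gradient queries to the current objective per time step. We show that the best possible speed-up over gradient descent (GD) is of order $\min\{\sqrt\kappa,\max\{E,(EN)^{1/3}\}\}$. The lower bound holds for every randomized first-order method, even when all losses share one minimizer. In particular, with uniform weights and one query per step, the optimal time scale is $\kappa^{3/4}$. We also determine the unavoidable error caused by minimizer drift. Together, these results characterize the minimax tracking error up to absolute constants in the prefactors and the exponent.

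## I. Introduction

A model trained on a data stream must be updated while its training objective is still changing. Time-varying optimization describes this situation through a sequence of objectives $F_t$ with minimizers $\overline{\mathbf w}_t^*$ [1]. Only a few gradients can be computed between arrivals, so the model $\mathbf w_t$ is judged by its tracking error (TE), $\|\mathbf w_t-\overline{\mathbf w}_t^*\|$.

Ul Abrar, Michelusi and Larsson [2] took $F_t$ to be a uniform or discounted average of all past losses, and analyzed $E$ steps of GD per arrival. For large $t$ and $E\le\sqrt\kappa$, their analysis gives a bound of order
$$
R\,e^{-\Theta(Et/\kappa)}+\frac{\kappa^{5/2}C}{EN_t}. \tag{1}
$$
Here $R$ is the initial distance, $C$ bounds the spread of the sample minimizers, and $1/N_t$ is the weight of the newest sample. They later treated networks and windowed weights [3]. Both analyses concern specific methods without momentum.

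For generic time-varying objectives, Madden, Becker and Dall'Anese [4] proved that the tracking error of linear-span methods is at least of order $\sqrt\kappa$ times the drift per step. They attained this order by freezing the objective for about $\sqrt\kappa$ steps of Nesterov's method, and noted that no bound was available when that method uses the current objective. Momentum can diverge or lag under changing data [4]–[6], whereas acceleration persists if the objective changes rarely enough [7]. Continual finite-sum minimization [8] also considers uniform weights, but counts gradients of individual losses.

Temporal weighting lies between a fixed objective and an arbitrary sequence of objectives: each arrival replaces a fraction $1/N_t$ of the objective by another convex loss. This suggests a question that the works above do not address. *How much acceleration does a given memory $N_t$ permit?*

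We answer it by finding the minimax counterpart of (1). The exponent can be multiplied by $\min\{\sqrt\kappa,\max\{E,(EN_t)^{1/3}\}\}$, and by no more. The second term becomes $C\min\{\sqrt\kappa,\kappa^2/(EN_t)\}$. We also quantify the value of access to older objectives. The main contribution is the cube-root lower bound, which covers all first-order methods and can exceed the classical $\sqrt\kappa$ complexity [9], [10] by a power of $\kappa$.

Section II defines the model, and Section III proves the bounds. Section IV specializes them to the two weighting schemes, and Section V concludes. Two supporting lemmas are proved in the Appendix.

## II. System Model

At each time $t\ge1$, an agent receives a loss $f_t$ on a Euclidean space. Following [2], for $\gamma\in[1/2,1]$ it tracks the minimizer $\overline{\mathbf w}_t^*$ of
$$
F_t\triangleq\frac1{N_t}\sum_{i=1}^t\gamma^{t-i}f_i,\qquad N_t\triangleq\sum_{i=0}^{t-1}\gamma^i .
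$$
Uniform weights correspond to $\gamma=1$, and discounted weights to $\gamma<1$. The *effective memory* $N_t$ is nondecreasing, and $N_t/t\le1$ is nonincreasing. Moreover,
$$
F_t=(1-1/N_t)F_{t-1}+f_t/N_t. \tag{2}
$$
Iterating (2) gives, for $1\le s\le s'$,
$$
F_{s'}=(1-\theta)F_s+\theta G,\qquad 1-e^{-(s'-s)/N_{s'}}\le\theta\le\frac{s'-s}{N_s}, \tag{3}
$$
where $G$ is a convex combination of losses.

The agent starts at $\mathbf w_0=\mathbf 0$. At time $t$, it makes $E$ successive queries and then outputs $\mathbf w_t$. A query at a point returns the values and gradients there of $F_s$ and $f_s$ for all $s\ge1$ with $t-\Delta<s\le t$. We call the integer $\Delta\ge1$ the *look-back*.

The basic case is $\Delta=1$. It contains the GD scheme of [2] and every momentum or quasi-Newton scheme driven by $\nabla F_t$. A larger $\Delta$ allows the objective to be frozen, as in [4]. A *method* is any rule, possibly randomized, that chooses queries and outputs from earlier answers. Its storage and computation are unrestricted. We write $\mathrm{TE}(t)=\|\mathbf w_t-\overline{\mathbf w}_t^*\|$.

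## III. Tracking Error Analysis

A stream is *admissible* if it satisfies the following two assumptions.

**Assumption 1.** Every $f_t$ is $L$-smooth and $\mu$-strongly convex, with $\kappa\triangleq L/\mu\ge2$.

**Assumption 2.** There is a point $\mathbf w^\circ$ with $\|\mathbf w^\circ\|\le R$ such that the minimizer $\mathbf w_t^*$ of every $f_t$ satisfies $\|\mathbf w_t^*-\mathbf w^\circ\|\le C$.

These are the assumptions of [2], translated so that the initial model is the origin. The agent is not told $\mathbf w^\circ$. When $C=0$, the minimizer never moves.

Define the minimax TE as
$$
\mathcal E_t\triangleq\inf_{\text{methods}}\ \sup_{\text{admissible streams}}\ \mathbb E\,\mathrm{TE}(t),
$$
where the supremum includes all finite dimensions. Let
$$
K_t\triangleq\min\Big\{\sqrt\kappa,\ \max\big\{E\Delta,(EN_t)^{1/3}\big\}\Big\},\qquad
\lambda_t\triangleq\frac{EtK_t}{\kappa},\qquad
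\Psi_t\triangleq\min\Big\{\sqrt\kappa,\frac{\kappa^2}{EN_t}\Big\}.
$$

**Theorem 1.** *There are absolute constants $c_1,\dots,c_4>0$ such that, whenever $1\le E\le\sqrt\kappa$ and $t\ge2$,*
$$
c_1\big(Re^{-c_2\lambda_t}+C\Psi_t\big)\ \le\ \mathcal E_t\ \le\ c_3\big(Re^{-c_4\lambda_t}+C\Psi_t\big).
$$
*One deterministic method attains the upper bound for all $t$. It uses one gradient per query and does not need $R$ or $C$.*

Proposition 1 proves the upper bound. Propositions 2 and 3 bound $\mathcal E_t$ from below by each term separately, and hence by their average. Below, $c$ and $c'$ denote positive absolute constants whose values may change.

### A. Upper Bound

We restart Nesterov's method, written in its three-sequence form [11]. Time is divided into consecutive epochs. An epoch starting at time $s$ lasts $m=\lfloor K_s/E\rfloor\ge1$ steps, so it contains $n=Em\in[K_s/2,K_s]$ queries. Set
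$$
\eta_k=\frac{k}{8L},\qquad A_k=\sum_{i=1}^k\eta_i,\qquad \tau_k=\frac{\eta_k}{A_k}=\frac2{k+1}.
$$
Starting from $\mathbf x_0=\mathbf z_0=\mathbf w_{s-1}$, for $k=1,\dots,n$ compute
$$
\begin{aligned}
\mathbf y_k&=(1-\tau_k)\mathbf x_{k-1}+\tau_k\mathbf z_{k-1},\\
\mathbf z_k&=\mathbf z_{k-1}-\eta_k\nabla F^{(k)}(\mathbf y_k),\\
\mathbf x_k&=(1-\tau_k)\mathbf x_{k-1}+\tau_k\mathbf z_k .
\end{aligned} \tag{4}
$$
If $m\le\Delta$, take $F^{(k)}=F_s$. Otherwise, $F^{(k)}$ is the current objective at query $k$. The model is held fixed until the last step of the epoch, when $\mathbf w_{s+m-1}=\mathbf x_n$.

Put $\theta=0$ in the first case and $\theta=(m-1)/N_s$ in the second. In the second case $2\le n\le(EN_s)^{1/3}$, so $\theta\le n/(EN_s)\le n^{-2}$. By (3) and $A_n\le n^2/(8L)$, both cases give
$$
F^{(k)}=H+P_k,\quad H=(1-\theta)F_s,\quad \theta\le\tfrac14,\quad \theta LA_n\le\tfrac18,\quad \mu A_n\le\tfrac18, \tag{5}
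$$
where $P_k$ is $\theta$ times a convex combination of losses. This is where the cube root enters: the cumulative step size, of order $n^2/L$, is balanced against the replaced curvature, of order $Ln/(EN_s)$.

**Proposition 1.** *This method satisfies $\mathrm{TE}(t)\le c'(Re^{-c\lambda_t}+C\Psi_t)$.*

*Proof.* Each loss satisfies $f_i(\mathbf w)-f_i(\mathbf w^\circ)\ge\frac\mu2\|\mathbf w-\mathbf w_i^*\|^2-\frac L2C^2$. Thus every convex combination $G$ of losses satisfies
$$
G(\mathbf w)-G(\mathbf w^\circ)\ge\tfrac\mu4\|\mathbf w-\mathbf w^\circ\|^2-LC^2. \tag{6}
$$
In particular, for all $i$ and $s$,
$$
\|\overline{\mathbf w}_s^*-\mathbf w^\circ\|\le2\sqrt\kappa C,\qquad \|\nabla f_i(\overline{\mathbf w}_s^*)\|\le3L\sqrt\kappa C. \tag{7}
$$

By (6), Lemma 1 in the Appendix applies to every epoch with $\mathbf u=\mathbf w^\circ$, $\varepsilon=LC^2$ and $\xi=0$. Hence
$$
\|\mathbf w_r-\mathbf w^\circ\|^2\le R^2\prod(1+\rho)^{-1}+128\kappa C^2,
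$$
where the product runs over epochs completed by time $r$. An epoch with $n$ queries has $n^2/(512\kappa)\le\rho\le1$.

Epochs starting by time $t$ last at most $K_t/E$ steps. Those contained in $[t/8,t/2-1]$ therefore cover at least $3t/8-2K_t/E$ steps. Each has $K_s\ge K_t/2$, and so $\rho\ge mEK_t/(2048\kappa)$. Since $K_t^2\le\kappa$, their values of $\rho$ sum to at least $(3\lambda_t/8-2)/2048$. Consequently,
$$
\|\mathbf w_r-\mathbf w^\circ\|\le2Re^{-c\lambda_t}+12\sqrt\kappa C\qquad\text{for } r\ge t/2-1. \tag{8}
$$
If $EN_t\le2\kappa^{3/2}$, then $\sqrt\kappa\le2\Psi_t$, and (7)–(8) finish the proof.

Suppose now that $EN_t>2\kappa^{3/2}$. Then $K_s=\sqrt\kappa$ for $s\ge t/2$. Every epoch starting at such a time has length $m=\lfloor\sqrt\kappa/E\rfloor<t/4$ and $\rho\ge1/2048$. Set $\xi=6mL\sqrt\kappa C/N_t$. For $t/2\le s\le s'\le s+m$, equations (3) and (7) give
$$
\|\nabla F_{s'}(\overline{\mathbf w}_s^*)\|\le\xi,\qquad\text{and hence}\qquad\|\overline{\mathbf w}_{s'}^*-\overline{\mathbf w}_s^*\|\le\xi/\mu. \tag{9}
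$$
Since $\nabla P_k(\overline{\mathbf w}_s^*)=\nabla F^{(k)}(\overline{\mathbf w}_s^*)$, Lemma 1 applies with $\mathbf u=\overline{\mathbf w}_s^*$ and $\varepsilon=0$. At epoch starts, $\delta_s\triangleq\|\mathbf w_{s-1}-\overline{\mathbf w}_s^*\|$ therefore obeys
$$
\delta_{s+m}\le(1+\rho)^{-1/2}\delta_s+33\xi/\mu .
$$
At the first start $s\ge t/2$, we have $\delta_s\le2R+14\sqrt\kappa C$. At least $t/(2m)-2\ge\lambda_t/2-2$ epochs are then completed by time $t$. Using (9) once more for the remaining steps,
$$
\mathrm{TE}(t)\le c'(R+\sqrt\kappa C)e^{-c\lambda_t}+c'\xi/\mu .
$$
Finally, $\xi/\mu\le6C\Psi_t$ and $\sqrt\kappa\,e^{-c\lambda_t}\le\kappa/(cEt)\le\Psi_t/c$. ∎

### B. Lower Bound on the Initialization Term

We spread the minimizer along a chain of coordinates, of which each query uncovers one, as in [9], [10], [12]. The strongly convex part of the loss pulls on all coordinates at once. To keep the minimizer hidden, this pull must be canceled at every point the agent can reach.

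The canceling terms are nonconvex, and we restore convexity with two families of penalties. The first has large curvature but reveals no distant coordinate, so it is present from the start. The second has small curvature, but each of its members reveals a coordinate. The stream switches each member on only when the agent reaches that coordinate, and the weights limit how fast this can be done.

**Proposition 2.** *$\mathcal E_t\ge\frac14Re^{-c'\lambda_t}$, even when $C=0$.*

*Proof.* Assume $R>0$. We first construct a family of functions for arbitrary integers $n,B\ge1$ and real $M\ge2$.

*Step 1: Coordinates.* Let $q=1-1/M$. Define masses $p_0,\dots,p_{Bn}$ by
$$
p_{bn}=q^{2b},\qquad p_j=q^{2b}/n\quad(bn<j<(b+1)n),\qquad p_{Bn}=Mq^{2B},
$$
where $0\le b<B$. Set $x_j^*=\sqrt{p_j}$. For $j\ge bn$, let $\sigma_{bj}=q^{\lfloor j/n\rfloor-b}\le1$, and put $\pi_b=2Mq^{2b}$. Summing geometric series gives
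$$
\sum_{j\ge bn}\frac{p_j}{\sigma_{bj}}\le\pi_b,\qquad \sum_{b:\,bn\le j}\sigma_{bj}\le M,\qquad\|\mathbf x^*\|^2\le2M. \tag{10}
$$

The variable is a matrix $W\in\mathbb R^{(Bn+1)\times D}$ with the Frobenius norm, rows $W_j$, and first column $\mathbf w=W\mathbf e_1$. The other columns serve only to handle randomized methods, through Lemma 2 in the Appendix. Write
$$
V_j=W_j/\sqrt{p_j},\qquad v_j=w_j/\sqrt{p_j},\qquad h_b=v_{bn}\quad(0\le b\le B).
$$
The minimizer will be $W^*=\mathbf x^*\mathbf e_1^\top$, at which every $v_j$ equals one.

*Step 2: The functions.* Fix smooth functions $\chi,\omega:\mathbb R\to[0,1]$ such that:

- $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$;
- $\omega=1$ on $[-\frac1{12},\frac1{12}]$ and $\omega=0$ outside $(-\frac16,\frac16)$.

Put $\psi(a)=a\,\omega(a)$. Split $\chi(a)-\chi(a')$ into
$$
S(a,a')=(\chi(a)-\chi(a'))\,\omega(a-a'),\qquad \Gamma(a,a')=(\chi(a)-\chi(a'))(1-\omega(a-a')).
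$$
Then $\Gamma=0$ when $|a-a'|\le\frac1{12}$, and $S=0$ outside $(\frac16,\frac56)^2$. For $\nu\in[0,1+n^2]^B$, define
$$
\zeta_b=\sum_{j\ge bn}\frac{p_j}{\sigma_{bj}}\psi(\sigma_{bj}v_j),
$$
$$
g_\nu(\mathbf w)=-\langle\mathbf x^*,\mathbf w\rangle+(1-\chi(h_0))\zeta_0+\sum_{b<B}(\Gamma+\nu_bS)(h_b,h_{b+1})\,\zeta_b .
$$

The penalties use $\phi(\mathbf r)=\frac12(\|\mathbf r\|-2)_+^2$ and the affine maps
$$
\begin{aligned}
\mathbf y_b&=\Big(V_{bn},\ V_{(b+1)n},\ \big(\sqrt{\sigma_{bj}/\pi_b}\,W_j\big)_{j\ge bn}\Big),\\
\mathbf r_b&=\Big(\mathbf y_b,\ 48\sqrt n\,(V_{j+1}-V_j)_{bn\le j<(b+1)n}\Big),\\
\mathbf s_b&=\big(\mathbf y_b,\ 48(h_b-1)\big).
\end{aligned}
$$
With $\beta$ and $\Lambda$ chosen below, let $\Omega(W)=\omega(\|W\|/\Lambda)$ and
$$
\Phi_\nu(W)=\tfrac12\|W\|^2+\Omega(W)g_\nu(\mathbf w)+2\beta\Big[\pi_0\phi(\mathbf s_0)+\sum_{b<B}\pi_b\big(\phi(\mathbf r_b)+\nu_b\phi(\mathbf s_b)\big)\Big]. \tag{11}
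$$
Note that $\Phi_\nu$ is affine in $\nu$.

*Step 3: Curvature.* We claim that, for an absolute constant $c_0\ge1$,
$$
\tfrac12I\preceq\nabla^2\Phi_\nu\preceq c_0Mn^2I\quad\text{almost everywhere}. \tag{12}
$$
Since $\nabla\Phi_\nu$ is locally Lipschitz, this gives the corresponding strong convexity and smoothness.

Regard $\zeta_b/\pi_b$ as a function of the variables $\sqrt{\sigma_{bj}/\pi_b}\,w_j$. By (10), its value, gradient norm and Hessian norm are at most $\|\psi\|_\infty$, $\|\psi'\|_\infty$ and $\|\psi''\|_\infty$, respectively. Thus each of the products
$$
\Gamma(h_b,h_{b+1})\zeta_b,\qquad S(h_b,h_{b+1})\zeta_b,\qquad(1-\chi(h_0))\zeta_0
$$
is $\pi_b$ times a function of $\mathbf y_b$ whose Hessian norm is at most an absolute constant $\beta$. In the last product, $b=0$.

Pair these products with the maps $\mathbf r_b$, $\mathbf s_b$ and $\mathbf s_0$, respectively. Each product vanishes on the open set where its map has norm below 4. Indeed, Cauchy–Schwarz gives $|h_b-h_{b+1}|\le\|\mathbf r_b\|/48$, and also $|h_b-1|\le\|\mathbf s_b\|/48$.

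We have $0\preceq\nabla^2\phi\preceq I$, with $\nabla^2\phi(\mathbf r)\succeq\frac12I$ when $\|\mathbf r\|\ge4$. So for a product $P$, paired with a map $\mathbf r$ whose linear part is $J$,
$$
0\preceq\Omega\,\nabla^2P+2\beta\pi_b\nabla^2(\phi\circ\mathbf r)\preceq3\beta\pi_bJ^\top J. \tag{13}
$$

For $bn\le j\le(b+1)n$ we have $\pi_b/p_j\le8Mn$, and at both endpoints $\pi_b/p_j\le8M$. Each index lies in at most two such intervals. Together with (10), this yields
$$
\sum_b\pi_bJ_{\mathbf s_b}^\top J_{\mathbf s_b}\preceq c'MI,\qquad\sum_b\pi_bJ_{\mathbf r_b}^\top J_{\mathbf r_b}\preceq c'Mn^2I. \tag{14}
$$

It remains to bound the terms containing derivatives of $\Omega$. They vanish unless $\|W\|\le\Lambda/6$, and their norm is at most
$$
2\|\nabla\Omega\|\|\nabla g_\nu\|+|g_\nu|\|\nabla^2\Omega\|.
$$
The function $g_\nu$ is Lipschitz, so this is $O(1/\Lambda)$, uniformly in $D$ and $\nu$. Choose $\Lambda>12\|\mathbf x^*\|$ large enough to make it at most $\frac12$. Now (13), (14) and $\nu_b\le1+n^2$ prove (12).

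At $W^*$ we have $\|\mathbf r_b\|^2=\|\mathbf s_b\|^2\le3$. All penalties and products therefore vanish nearby, and there $\Phi_\nu=\frac12\|W\|^2-\langle\mathbf x^*,\mathbf w\rangle$. Hence $W^*$ minimizes every $\Phi_\nu$.

*Step 4: The stream.* Suppose that $K_t^2\le\kappa/(64c_0)$; Step 6 treats the other case. Choose
$$
m=2\lceil K_t/E\rceil,\qquad n=Em,\qquad B=\lceil t/m\rceil,\qquad M=\frac{\kappa}{2c_0n^2}.
$$
Then $2K_t\le n\le4K_t$ and $M\ge2$. Since $K_t<\sqrt\kappa$, the definition of $K_t$ gives $\Delta\le m/2$ and $2N_t/m\le n^2$. Define
$$
\nu_b(s)=\min\{1,\,2(s/m-b)_+\},\qquad\tilde\nu(s)=\nu(s-1)+N_s\big(\nu(s)-\nu(s-1)\big).
$$
For $1\le s\le t$, the entries of $\tilde\nu(s)$ lie in $[0,1+2N_t/m]\subseteq[0,1+n^2]$.

Take $f_s=2\mu\Phi_{\tilde\nu(s)}$. By (12), these losses satisfy Assumption 1, and all are minimized at $W^*$. By (2), $F_s=2\mu\Phi_{\nu(s)}$.

*Step 5: Information in a query.* Number the queries $k=0,\dots,Et-1$. We verify the hypothesis of Lemma 2 with
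$$
I_k=\{j:j<k\},\qquad\epsilon_0=\min_j\sqrt{p_j}/(2\Lambda).
$$
Fix $k$, and let $b=\lfloor k/n\rfloor<B$. This query occurs at a time in $(bm,(b+1)m]$. Since $\Delta\le m/2$, every function it can access is $2\mu\Phi_\nu$ for some $\nu$ with
$$
\nu_i=1\quad(i<b),\qquad\nu_i=0\quad(i>b). \tag{15}
$$

The gradient of each penalty is a scalar multiple of $\nabla\|\mathbf r_i\|^2$ or $\nabla\|\mathbf s_i\|^2$. These quadratics couple only adjacent rows. The terms $(h_i-1)^2$ that are present have $i\le b$, so they affect only first-column entries with index at most $k$. Also, $\nabla\Omega$ is a multiple of $W$. Therefore
$$
\nabla\Phi_\nu(W)=QW+\big(\mathbf g+\Omega\nabla g_\nu(\mathbf w)\big)\mathbf e_1^\top,
$$
with $Q$ tridiagonal and $\mathbf g$ supported on $I_{k+1}$.

Now let $|w_j|\le\epsilon_0\|W\|$ for all $j\ge k$. If $\Omega(W)=0$, the hypothesis holds. Otherwise $\|W\|<\Lambda/6$, so $|v_j|\le\frac1{12}$ for $j\ge k$. In a neighborhood of $\mathbf w$, we then have $\chi(h_i)=0$ for $i>b$, and $S(h_i,h_{i+1})=0$ for $i\ge b$. In particular, $\nu_b$ has no effect on $g_\nu$ there. By (15), in this neighborhood,
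$$
g_\nu=-\langle\mathbf x^*,\mathbf w\rangle+(1-\chi(h_0))\zeta_0+\sum_{i<b}\big(\chi(h_i)-\chi(h_{i+1})\big)\zeta_i+\chi(h_b)\zeta_b .
$$
The coefficients of $\zeta_0,\dots,\zeta_b$ sum to one and depend only on coordinates with index at most $k$. For $j>k$ and $i\le b$,
$$
\partial\zeta_i/\partial w_j=\sqrt{p_j}\,\psi'(\sigma_{ij}v_j)=x_j^*.
$$
Thus $\partial g_\nu/\partial w_j=0$ for all $j>k$, as required.

Replace each $f_s$ by $a^2f_s(\cdot/a)$, with $a=R/\|\mathbf x^*\|$. This preserves Assumption 1 and the hypothesis of Lemma 2, and gives Assumption 2 with $C=0$. The last index $Bn$ lies outside $I_{Et}$, so Lemma 2 and (10) yield
$$
\mathcal E_t\ge a\sqrt M\,q^B\ge Re^{-2B/M}/\sqrt2 .
$$
Since $B/M\le\frac12+2c_0nEt/\kappa\le\frac12+8c_0\lambda_t$, the claim follows.

*Step 6: The fully accelerated case.* If $K_t^2>\kappa/(64c_0)$, the classical static example [10] suffices. Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $T$ be the $d\times d$ tridiagonal matrix with entries $(-1,2,-1)$, except that its last diagonal entry is $2-q$. Take all losses equal to the quadratic with Hessian $Q=\mu I+\frac{L-\mu}4T$ and minimizer $\mathbf x^*\propto(1,q,\dots,q^{d-1})$, scaled to norm $R$.

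Then $\mu I\preceq Q\preceq LI$, and only the first entry of $Q\mathbf x^*$ is nonzero. Apply the quadratic case of Lemma 2 with $I_k=\{j<k\}$, and let $d\to\infty$. This gives
$$
\mathcal E_t\ge Rq^{Et}\ge Re^{-7Et/\sqrt\kappa}\ge Re^{-c'\lambda_t}.\qquad∎
$$

### C. Lower Bound on the Drift Term

Here two alternating losses hold the minimizer at distance of order $\sqrt\kappa C$ from the origin. The last few losses then transfer part of this displacement to the far end of a chain.

**Proposition 3.** *$\mathcal E_t\ge cC\Psi_t$, even when $R=0$ and all losses are quadratic.*

*Proof.* Assume $C>0$. Let $m=\lfloor\sqrt\kappa/E\rfloor$, $n=Em$ and $\ell=L/16$. Write $\mathbf w=(x,y,u_0,\dots,u_n)$. Set $v_0=u_0$, $v_n=u_n$, and $v_j=\sqrt n\,u_j$ otherwise. Define
$$
f_s=\frac\mu2\|\mathbf w\|^2+\frac\ell2\Big[\Big((-1)^sy+\frac x{\sqrt\kappa}-C\Big)^2+\mathbb 1\{s>t-m\}(x-v_0)^2+\frac1n\sum_{j=1}^n(v_j-v_{j-1})^2\Big].
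$$
The Hessian lies between $\mu I$ and $(\mu+8\ell)I\preceq LI$. At $y=(-1)^sC$, with all other coordinates zero, $f_s=\mu C^2/2$. Since $f_s\ge\frac\mu2\|\mathbf w\|^2$, it follows that $\|\mathbf w_s^*\|\le C$. The stream is therefore admissible.

In $F_t$, let $\delta$ be the weighted average of $(-1)^s$, and let $\theta$ be the total weight of the losses with $s>t-m$. The alternating-sum bound and (3) give
$$
|\delta|\le1/N_t\le\tfrac23,\qquad\theta\ge\tfrac12\min\{1,m/N_t\}.
$$
Minimizing over $y$ replaces the first square and $\frac\mu2y^2$ by $\frac{\tilde\mu}2(x-\sqrt\kappa C)^2$, where
$$
\tilde\mu=\frac\ell\kappa\Big(1-\frac{\delta^2\ell}{\ell+\mu}\Big)\ge\frac\mu{32}.
$$
The remaining optimality conditions, summed from the end of the chain, are
$$
\begin{aligned}
\frac\ell n(v_{j-1}-v_j)&=\mu\Big(v_n+\frac1n\sum_{i=j}^{n-1}v_i\Big),\qquad1\le j\le n,\\
\theta\ell(x-v_0)&=\mu\Big(v_0+v_n+\frac1n\sum_{i=1}^{n-1}v_i\Big),\\
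\tilde\mu(\sqrt\kappa C-x)&=\mu x+\theta\ell(x-v_0).
\end{aligned}
$$
If $v_n\le0$, the first two lines give $x\le v_0\le0$, contradicting the third. Hence $0<v_n\le\dots\le v_0\le x$. The three lines now give, respectively,
$$
v_0\le(1+2n\mu/\ell)^nv_n\le e^{32}v_n,\qquad v_0\ge\frac{\theta\kappa}{\theta\kappa+48}\,x,\qquad x\ge\frac{\sqrt\kappa C}{129}.
$$
Since $m\ge\sqrt\kappa/(2E)$, we obtain $u_n=v_n\ge cC\Psi_t$.

Let $k_0=E(t-m)_+$. Put $I_0=\emptyset$ and, for $k\ge1$, $I_k=\{x,y\}\cup\{u_j:j<k-k_0\}$. The linear terms of the losses involve only $x$ and $y$. Before query $k_0$, no accessible Hessian couples these coordinates to the chain. Afterwards, multiplication by a Hessian advances along the chain by at most one coordinate. Since $Et-k_0\le n$, we have $u_n\notin I_{Et}$. The quadratic case of Lemma 2 completes the proof. ∎

## IV. Consequences for the Two Weighting Schemes

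### A. Uniform Weights

For $\gamma=1$ and $E=\Delta=1$, we have $\lambda_t=\min\{t/\sqrt\kappa,\ t^{4/3}/\kappa\}$. The table lists the resulting orders for $E=1$ and $\epsilon$ below a small absolute constant.

| | Steps to reach error $\epsilon R$ when $C=0$ | Error for large $t$ when $C>0$ |
|---|---|---|
| GD bound of [2] | $\kappa\ln\frac1\epsilon$ | $\kappa^{5/2}C/t$ |
| Minimax, $\Delta=1$ | $\big(\kappa\ln\frac1\epsilon\big)^{3/4}+\sqrt\kappa\ln\frac1\epsilon$ | $\kappa^2C/t$ |
| Minimax, $\Delta\ge\sqrt\kappa$ | $\sqrt\kappa\ln\frac1\epsilon$ | $\kappa^2C/t$ |

**Remark 1.** The tightness of the $1/t$ rate in [2] is argued by bounding from below a sum that appears in the upper bound. Proposition 3 shows that the rate is unavoidable for the TE itself, whatever method is used.

### B. Discounted Weights

For $\gamma<1$, we have $N_t\to1/(1-\gamma)$. For large $t$, the minimax error is therefore of order
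$$
C\min\{\sqrt\kappa,\ \kappa^2(1-\gamma)/E\}.
$$
When $C=0$ and $E=\Delta=1$, the error decays with an optimal asymptotic time constant of order
$$
\sqrt\kappa+\kappa(1-\gamma)^{1/3}.
$$
Full acceleration is thus possible exactly when $1-\gamma=\mathcal O(\kappa^{-3/2})$. The required memory is $\kappa$ times longer than one $\sqrt\kappa$-step run of Nesterov's method.

**Remark 2.** Madden et al. [4] asked whether it is better to reuse an objective or to switch to the newest one. Theorem 1 answers this for temporally weighted streams. Look-back improves the order of $\lambda_t$ only when $\Delta$ exceeds the order of $(N_t/E^2)^{1/3}$. Beyond that point $\lambda_t$ is proportional to $\Delta$, until $E\Delta$ reaches $\sqrt\kappa$. Look-back never improves the order of the drift term.

**Remark 3.** With look-back of order $\sqrt\kappa$, an asymptotic upper bound proportional to $\kappa^2$ also follows by combining the method of [4] with the drift bound of [2]. Propositions 1 and 3 show that this order is attainable with $\Delta=1$ and cannot be improved for any $\Delta$.

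## V. Conclusion

We determined the minimax TE for uniform and discounted weights with at most $\sqrt\kappa$ queries per time step. With one query to the current objective per arrival, the attainable acceleration is the cube root of the effective memory, capped at $\sqrt\kappa$. The limit holds even when the minimizer does not move, and a restarted Nesterov method attains it.

The bounds are worst-case and dimension-free. The hard streams depend on the horizon, and we did not optimize the constants. The cube-root construction uses non-quadratic losses, and we leave open whether quadratic streams permit a faster rate.

## Appendix

The first lemma accelerates the fixed part $H$ and treats the remainder separately, an idea related to the splitting in [13]. Here the cost of the remainder is absorbed by the variance of the iterates, which averaging removes at each restart.

**Lemma 1.** *Consider an epoch (4) satisfying (5). Suppose that a point $\mathbf u$ and numbers $\varepsilon,\xi\ge0$ satisfy, for all $\mathbf w$ and $k$,*
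$$
H(\mathbf w)-H(\mathbf u)\ge\tfrac\mu8\|\mathbf w-\mathbf u\|^2-\varepsilon,\qquad P_k(\mathbf w)-P_k(\mathbf u)\ge-\varepsilon-\xi\|\mathbf w-\mathbf u\|.
$$
*Then, with $\rho=\mu A_n/32=n(n+1)/(512\kappa)$,*
$$
(1+\rho)\|\mathbf x_n-\mathbf u\|^2\le\|\mathbf x_0-\mathbf u\|^2+\rho\big(128\,\varepsilon/\mu+1024\,\xi^2/\mu^2\big).
$$

*Proof.* Write $A=A_n$, $d_k=\|\mathbf z_k-\mathbf u\|^2$ and $\mathbf p_k=\mathbf z_k-\mathbf z_{k-1}$. Then $\mathbf x_k-\mathbf y_k=\tau_k\mathbf p_k$ and $LA_k\tau_k^2\le\frac14$. Smoothness and convexity of $H$ give
$$
A_kH(\mathbf x_k)\le A_{k-1}H(\mathbf x_{k-1})+\eta_k\big[H(\mathbf y_k)+\langle\nabla H(\mathbf y_k),\mathbf z_k-\mathbf y_k\rangle\big]+\tfrac18\|\mathbf p_k\|^2 .
$$
The function $P_k$ is $\theta L$-smooth, and $\|\mathbf z_k-\mathbf y_k\|^2\le2\|\mathbf z_k-\mathbf x_k\|^2+2\|\mathbf p_k\|^2$. Since $\eta_k\theta L\le\frac18$,
$$
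\eta_kP_k(\mathbf z_k)\le\eta_k\big[P_k(\mathbf y_k)+\langle\nabla P_k(\mathbf y_k),\mathbf z_k-\mathbf y_k\rangle\big]+\eta_k\theta L\|\mathbf z_k-\mathbf x_k\|^2+\tfrac18\|\mathbf p_k\|^2 .
$$
By convexity of $F^{(k)}$ and (4), $\eta_k$ times the sum of the two brackets is at most
$$
\eta_kF^{(k)}(\mathbf u)+\tfrac12\big(d_{k-1}-d_k-\|\mathbf p_k\|^2\big).
$$
Add the inequalities, sum over $k\le j$, and apply the hypotheses. For every $1\le j\le n$, we obtain
$$
d_j+\frac{\mu A_j}4\|\mathbf x_j-\mathbf u\|^2\le d_0+4A\varepsilon+2\sum_{k=1}^n\eta_k\Big(\theta L\|\mathbf z_k-\mathbf x_k\|^2+\xi\sqrt{d_k}\Big). \tag{16}
$$

The point $\mathbf x_j$ is the $\eta$-weighted mean of $\mathbf z_1,\dots,\mathbf z_j$. Put
$$
X=\|\mathbf x_n-\mathbf u\|,\qquad\Sigma_j=\sum_{k\le j}\eta_k\|\mathbf z_k-\mathbf x_j\|^2,\qquad V=\Sigma_n/A.
$$
We use three properties of weighted means.

1. The variance identity gives $\sum_k\eta_kd_k=A(X^2+V)$.
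2. The mean minimizes the weighted sum of squared distances, so $\Sigma_j\ge\Sigma_{j-1}+\eta_j\|\mathbf z_j-\mathbf x_j\|^2$. Hence $\sum_k\eta_k\|\mathbf z_k-\mathbf x_k\|^2\le AV$.
3. Jensen's inequality gives $A_j\|\mathbf x_j-\mathbf x_n\|^2\le AV$. Hence $A_j\|\mathbf x_j-\mathbf u\|^2\ge\frac12A_jX^2-AV$.

Average (16) with weights $\eta_j/A$. Using $\sum_j\eta_jA_j\ge A^2/2$ and $\theta LA\le\frac18$,
$$
\Big(1+\frac{\mu A}{16}\Big)X^2+\Big(\frac34-\frac{\mu A}4\Big)V\le d_0+4A\varepsilon+2A\xi\sqrt{X^2+V}.
$$
The last term is at most $\frac{\mu A}{32}(X^2+V)+32A\xi^2/\mu$. After rearranging, the coefficient of $V$ on the left is positive because $\mu A\le\frac18$. Dropping that term proves the lemma. ∎

The second lemma turns a chain structure into a lower bound for randomized methods. Random rotations are standard for this purpose [12], [14]. The use of many copies of one structure is in the spirit of the block Krylov reduction in [15]. We write $\mathbb R^I$ for the vectors in $\mathbb R^d$ supported on $I$.

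**Lemma 2.** *Fix $d$, a vector $\overline{\mathbf w}\in\mathbb R^d$, a number $\epsilon_0>0$, and coordinate sets $\emptyset=I_0\subseteq\dots\subseteq I_T$, where $T=Et$. Suppose that, for every $D$, there is an admissible stream on $\mathbb R^{d\times D}$ with these properties.*

*(i) $F_t$ is minimized at $\overline{\mathbf w}\mathbf e_1^\top$.*

*(ii) Let $F$ be accessible at query $k\in\{0,\dots,T-1\}$. If $|(W\mathbf e_1)_j|\le\epsilon_0\|W\|$ for all $j\notin I_k$, then $\nabla F(W)=QW+\mathbf g\mathbf e_1^\top$, where $Q\,\mathbb R^{I_k}\subseteq\mathbb R^{I_{k+1}}$ and $\mathbf g\in\mathbb R^{I_{k+1}}$. Both $Q$ and $\mathbf g$ may depend on $F$ and $W$.*

*Then $\mathcal E_t\ge\big(\sum_{j\notin I_T}\overline w_j^2\big)^{1/2}$.*

*In particular, the conclusion holds for an admissible quadratic stream on $\mathbb R^d$ with $\overline{\mathbf w}_t^*=\overline{\mathbf w}$, if every function $\frac12\mathbf w^\top Q\mathbf w+\mathbf g^\top\mathbf w+\text{const}$ accessible at query $k$ satisfies the two inclusions in (ii).*

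*Proof.* The quadratic case follows by using $\frac12\operatorname{tr}(W^\top QW)+\mathbf g^\top W\mathbf e_1$. This has the same curvature bounds, and its minimizer is the original one padded with zero columns.

For the general case, draw a uniformly random linear isometry $U:\mathbb R^{d\times D}\to\mathbb R^{dD}$ and present the admissible stream $f_s\circ U^{-1}$. Fix the method's random seed and $0<\epsilon<\min\{\epsilon_0,1\}$. Take $D>d(T+1)$.

We expose $U$ gradually, using subspaces $\{0\}=\mathcal W_0\subseteq\mathcal W_1\subseteq\cdots$ of $\mathbb R^D$. Let $\mathcal K_k$ consist of the matrices whose $j$th row lies in $\mathcal W_k+\mathbb R\mathbf e_1$ for $j\in I_k$, and in $\mathcal W_k$ otherwise. We maintain the following invariant before query $k$:

- $U$ has been exposed on $\mathcal K_k$, and the exposed data determine all earlier answers.
- Given these data, $U$ is a uniformly random isometry from $\mathcal K_k^\perp$ onto $(U\mathcal K_k)^\perp$.

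The next query $\mathbf x$ is then determined. Write it as an element of $U\mathcal K_k$ plus a multiple of a unit vector $\hat{\mathbf x}\perp U\mathcal K_k$. If that multiple is zero, choose $\hat{\mathbf x}$ by a fixed rule. Expose $Z=U^{-1}\hat{\mathbf x}$, which is uniform on the unit sphere of $\mathcal K_k^\perp$.

Let $\mathcal W_{k+1}$ be spanned by $\mathcal W_k$ and the rows of $Z$, and expose $U$ on $\mathcal K_{k+1}\supseteq\mathcal K_k+\mathbb RZ$. By invariance of Haar measure, the unexposed part remains uniform. Stop and declare *failure* if the projection of $\mathbf e_1$ onto $\mathcal W_{k+1}$ has norm greater than $\epsilon$.

If there is no failure, write $W=U^{-1}\mathbf x=W'+\mathbf v\mathbf e_1^\top$, where the rows of $W'$ lie in $\mathcal W_{k+1}$ and $\mathbf v\in\mathbb R^{I_k}$. For $j\notin I_k$, row $j$ of $W$ lies in $\mathcal W_{k+1}$, so $|(W\mathbf e_1)_j|\le\epsilon\|W\|$. By (ii), every accessible $F$ satisfies
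$$
\nabla F(W)=QW'+(Q\mathbf v+\mathbf g)\mathbf e_1^\top\in\mathcal K_{k+1}.
$$
The exposed data thus determine the answers $F(W)$ and $U\nabla F(W)$, which preserves the invariant. Treat the output as a final query, numbered $T$, with no answer and with $I_{T+1}=I_T$.

To bound the probability of failure, represent $Z$ as a normalized standard Gaussian element of $\mathcal K_k^\perp$. Before normalization, its rows are independent. The rows indexed by $I_k$ are orthogonal to $\mathcal W_k+\mathbb R\mathbf e_1$, so adding them to $\mathcal W_k$ does not change the projection of $\mathbf e_1$.

Add the other rows one at a time. Each extends the current space by a uniformly random direction in its orthogonal complement. This increases the expected squared projection of $\mathbf e_1$ by at most $1/(D-d(T+1))$. By Markov's inequality,
$$
\Pr(\text{failure})\le\frac{d(T+1)}{\epsilon^2\,(D-d(T+1))}.
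$$

Without failure, every row $j\notin I_T$ of $U^{-1}\mathbf w_t$ lies in $\mathcal W_{T+1}$. Its distance from $\overline w_j\mathbf e_1^\top$ is therefore at least $|\overline w_j|\sqrt{1-\epsilon^2}$. Average over the seed, and choose a fixed $U$ whose expected error is at least the average over $U$. Letting $D\to\infty$ and then $\epsilon\to0$ proves the bound. ∎
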